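# From Error Estimation to Local Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A local learner holds a large unlabeled pool and must predict at any given test point after paying for only a few labels. Backurs, Blum and Gupta constructed such a learner for Lipschitz functions and observed that it also estimates $\mathrm{opt}(H)$, the error of the best hypothesis. We prove a converse for every hypothesis class. If $\mathrm{opt}(H)$ can be estimated to accuracy $\epsilon$ with $q$ labels under every distribution, then a predictor of error $\mathrm{opt}(H)+4\epsilon$ can be evaluated at any point with $O(q^3/\epsilon^3)$ labels. This takes a pool of size $m^{\mathrm{poly}(q/\epsilon)}$, where $m$ is the ordinary sample complexity. A pool linear in $m$ suffices with more labels, whose number still depends only on $q$ and $\epsilon$.

The result follows from a characterization of local learning by a Rademacher complexity whose signs need only fool shallow decision trees. In particular, a binary class can be learned locally with a constant number of labels and a polynomial pool exactly when its dual VC dimension is logarithmic in its VC dimension.

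These predictors need not belong to $H$, and we show that this is unavoidable: staying even close to $H$ can cost exponentially more labels than estimating $\mathrm{opt}(H)$. For kernel ridge regression, on the other hand, an estimator with $q$ labels yields the predictions of the optimal hypothesis itself with about $q^2$ labels each.

## 1 Introduction

Suppose that unlabeled examples are plentiful and that each label has a price. Learning a rich hypothesis class $H$ may then be unaffordable, while two smaller tasks remain within reach. *Error estimation* asks how well the best member of $H$ performs. *Local learning* asks for a good prediction at one given point. For example, a laboratory with an archive of tissue samples and an expensive assay may first want to know whether a model can predict the assay at all, and later want a prediction for one new patient.

Backurs, Blum and Gupta (2020) solved both tasks for Lipschitz functions with a number of labels that does not grow with the Lipschitz constant. Their estimator runs their local learner on a few random points, and they closed by asking about other classes. This leaves two general questions. First, which classes can be learned locally? Second, is local prediction only one way of estimating the error, or does every estimator contain a predictor? An estimator returns a single number, and it may choose whichever examples it likes. A predictor has to serve the point it is given.

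We answer both questions for arbitrary classes and distributions. Every error estimator can be converted into a local learner with polynomially many more labels. The conversion goes through a complexity measure that also characterizes local learning.

One point of terminology matters. Backurs et al. require the predictor to be a member of $H$. We call such a local learner *proper*, and otherwise ask only that the predictor compete with $H$. The distinction decides the answer: the converse holds for every class in the improper sense, and it fails exponentially in the proper sense.

Section 2 summarizes the results and Section 3 discusses earlier work. Section 4 treats general classes, Section 5 treats proper prediction, and Section 6 lists open problems. Supporting lemmas and the remaining proofs are in the appendices.

## 2 Our Results

Rademacher complexity measures how well $H$ can correlate with uniformly random signs on $m$ points. We define a variant $R_q(H,m)$ in which the signs only have to look uniform to an observer who reads $q$ of them. We show (Theorem 1) that this quantity is the excess error of local learning, up to a change in the number of labels and the size of the pool. In particular, the cost "labels plus the logarithm of the pool size" is characterized up to a polynomial.

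An error estimator with $q$ labels bounds $R_q$, however much unlabeled data it uses. This gives our main result (Theorem 2). For a binary class of VC dimension $d$, an estimator with $q$ labels and a small accuracy parameter $\epsilon$ yields each of the following learners with excess error $O(\epsilon)$.

| Labels per prediction | Unlabeled pool |
|---|---|
| $q^{O(q^2/\epsilon^3)}$ | $O(q^2d/\epsilon^5)$ |
| $O(q^3/\epsilon^3)$ | $(d/\epsilon)^{O(q^3/\epsilon^3)}$ |
| $O(1/\epsilon^2)$ | $(2d)^{2^{O(q)}\log(1/\epsilon)}$ |

Thus, for fixed $\epsilon$, estimation with $O(1)$ labels gives local learning with $O(1)$ labels from $O(d)$ unlabeled points. Estimation with $\mathrm{polylog}(d)$ labels gives local learning with $\mathrm{polylog}(d)$ labels from a quasi-polynomial pool.

The last row comes from a combinatorial characterization (Theorem 3). A constant number of labels and a pool of size $\mathrm{poly}(d)$ suffice if and only if the dual VC dimension is $O(\log d)$. This covers, for example, neural networks of any width whose depth and input dimension are bounded.

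For proper learning we construct (Theorem 4) a class whose error can be estimated with $\mathrm{polylog}(d)$ labels, although every nearly proper local learner needs $d^{\Omega(1)}$ labels. No such gap occurs in kernel ridge regression (Theorem 5). There the loss in labels is quadratic up to a logarithm, and the pool is polynomial.

All the results concern labels and unlabeled samples. We make no claim about running time.

## 3 Related Work

**Estimating Learnability.** Active testing was introduced by Balcan et al. (2012). Error estimators that use fewer labels than learning are known for unions of intervals (Blum and Hu, 2018), linear models (Kong and Valiant, 2018), Lipschitz functions (Backurs et al., 2020) and top-down decision tree heuristics on monotone targets (Blanc et al., 2020). The last two works derive the estimator from a local learner. All of these treat a particular class or algorithm. We know of no earlier general reduction in the other direction, or characterization of local learning.

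**Learning and Refutation.** The closest ideas are those of Vadhan (2017) and Kothari and Livni (2018), who proved that efficient learning is equivalent to distinguishing structured labels from random ones. Kothari and Livni present their refutation complexity as a computational Rademacher complexity. They combine a hybrid argument in the style of Yao (1982) with agnostic boosting (Kalai and Kanade, 2009; Feldman, 2010). We follow this outline.

Their reduction does not give locality. From a refuter on $m$ examples it obtains advantage about $1/m$ and uses $O(m^3/\epsilon^2)$ labeled examples, and in our setting $m$ grows with the complexity of $H$. We run the hybrid along the queries of a decision tree, which makes the advantage independent of $m$. We then need a way to boost without multiplying the number of labels in each round.

**Local Computation.** Simulating an iterative algorithm recursively at one point costs a number of queries exponential in the number of rounds (Parnas and Ron, 2007; Rubinfeld et al., 2011). We avoid this by boosting inside the set of points that have so far required the same labels. Restricting a weak learner to the cells of a growing partition is an idea from decision tree boosting (Kearns and Mansour, 1999). Our convergence analysis is the standard one for the Frank–Wolfe method (Jaggi, 2013).

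**Property Testing.** Local reconstruction together with testing gives tolerant testing (Campagna et al., 2013). Testing implies distance estimation for dense graphs (Fischer and Newman, 2007), even with polynomial loss (Carenini and Seth, 2026), but not for general properties (Fischer and Fortnow, 2006). We study the next step, from the distance to the predictions. Like that of Fischer and Fortnow, our separation is built from codes.

**Dual VC Dimension.** This dimension governs one-way communication under product distributions (Kremer et al., 1999). Hu et al. (2026) bound in terms of it the size of a partition on which every hypothesis is nearly constant. The upper bound in Theorem 3 is a short consequence of their theorem. Our contribution there is the converse, against all adaptive learners and estimators.

## 4 General Hypothesis Classes

### 4.1 Problem Setup

Let $H$ be a nonempty class of functions from $X$ to $[-1,1]$. We take $X$ countable to avoid questions of measurability; no bound depends on its size. For a distribution $\mathcal D$ on $X\times[-1,1]$, put
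$$\mathrm{err}(f)=\mathbb E_{(x,y)\sim\mathcal D}|y-f(x)|,\qquad \mathrm{opt}=\inf_{h\in H}\mathrm{err}(h).$$
We often use that $|y-u|=1-yu$ for $y,u\in[-1,1]$ whenever one of them is $\pm1$. A *pool* is a sequence of independent examples from $\mathcal D$ whose labels are hidden. Algorithms may request these labels adaptively.

**Local Learning.** A local learner receives a pool, a random seed and a point $x$. It requests at most $q$ labels and outputs $\tilde f(x)\in[-1,1]$. The pool and the seed are the same for all $x$, so $\tilde f$ is a single function whose values can be computed in parallel. The learner has *excess error* $\epsilon$ if $\mathbb E\,\mathrm{err}(\tilde f)\le\mathrm{opt}+\epsilon$ for every $\mathcal D$. It is *proper* if always $\tilde f\in H$.

**Error Estimation.** An estimator receives a pool of any finite size, requests at most $q$ labels and outputs $\hat e\in[0,2]$. It has *accuracy* $\epsilon$ if $\mathbb E|\hat e-\mathrm{opt}|\le\epsilon$ for every $\mathcal D$. If an estimator is within $\epsilon$ only with probability $2/3$, the median of $O(\log(1/\epsilon))$ runs has accuracy $2\epsilon$.

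**The Complexity Measure.** For $z\in X^m$ and $w\in[-1,1]^m$, let
$$V_z(w)=\sup_{h\in H}\frac1m\sum_{i=1}^m w_ih(z_i).$$
Let $U$ be the uniform distribution on $\{\pm1\}^m$. The Rademacher complexity of $H$ is $\mathrm{Rad}(H,m)=\sup_z\mathbb E_UV_z$. For a binary class of VC dimension $d$ it is $O(\sqrt{d/m})$.

A *$q$-test* is a function $P:\{\pm1\}^m\to[-1,1]$ that is a convex combination of decision trees of depth at most $q$ with leaves $\pm1$. Equivalently, it is the expected output of a randomized algorithm that reads at most $q$ signs and outputs a number in $[-1,1]$. We assume that no tree reads a coordinate twice on one path. For $w\in[-1,1]^m$, we write $P(w)$ for the expectation of $P$ on independent signs with means $w_i$. Define
$$R_q(H,m)=\sup_{z\in X^m}\ \max_{\pi}\Big(\mathbb E_\pi V_z-\max_{q\text{-tests }P}\big(\mathbb E_\pi P-\mathbb E_UP\big)\Big),$$
where $\pi$ ranges over all distributions on $\{\pm1\}^m$. The signs may thus be chosen to correlate with $H$, at a price equal to the advantage with which $q$ queries detect them.

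Taking $\pi=U$ gives $R_q\ge\mathrm{Rad}$. Equality holds at $q=m$, since $V_z$ is an $m$-test. By the minimax theorem for finite games,
$$R_q(H,m)=\sup_{z\in X^m}\ \min_{q\text{-tests }P}\ \max_{\sigma\in\{\pm1\}^m}\big(V_z(\sigma)-P(\sigma)+\mathbb E_UP\big).\tag{1}$$

### 4.2 Guarantees for Local Learning

We describe the learner first. Fix $q\ge1$, $m\ge2$ and $\epsilon\in(0,1)$, and set
$$R=R_q(H,m),\qquad \delta=\epsilon/4,\qquad N=\lceil8q^2/\delta^3\rceil.$$
For each $z\in X^m$, use (1) to fix a $q$-test $P_z=\sum_Tp_TT$ such that
$$P_z(\sigma)-\mathbb E_UP_z\ge V_z(\sigma)-R\quad\text{for all }\sigma.\tag{2}$$

Algorithm 1 places the test point among $m-1$ *helpers* and estimates how the sign at the test point would influence $P_z$. Each helper has a hidden value in $[-1,1]$, which the algorithm may request. The part of the tree above the test point is simulated with uniform signs, so it costs no requests.

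> **Algorithm 1** Score($x$; helpers $x_1,\dots,x_{m-1}$)
>
> 1. Insert $x$ among the helpers at a uniformly random position $I$, obtaining $z\in X^m$.
> 2. For each $i$, let $a_i=\sum p_T2^{-|v|}$. The sum is over the trees $T$ of $P_z$ and their nodes $v$ that read coordinate $i$, and $|v|$ is the depth of $v$. Call $i$ *heavy* if $a_i>q/(\delta m)$.
> 3. If $I$ is heavy or $a_I=0$, **output** $0$.
> 4. Choose a pair $(T,v)$ that reads $I$ with probability $p_T2^{-|v|}/a_I$. Choose a uniform sign $b$.
> 5. Move to the $b$-child of $v$ and continue down to a leaf. Answer a heavy coordinate with a uniform sign. Answer any other coordinate by requesting its helper's value $s$ and drawing a sign with mean $s$.
> 6. **Output** $ma_Ib$ times the value of the leaf.

Lemma 6 in Appendix A shows that the score correlates with the value of the test point almost as well as any $h\in H$ does. The score may be as large as $q/\delta$, so we average many scores, each aimed at the current residual.

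Let $\ell$ be the Huber loss: $\ell(u)=u^2/(2\delta)$ for $|u|\le\delta$, and $\ell(u)=|u|-\delta/2$ otherwise. It is convex and satisfies $|u|-\delta/2\le\ell(u)\le|u|$. Its derivative is $(1/\delta)$-Lipschitz and takes values in $[-1,1]$. Divide the pool into blocks $S_0,\dots,S_{N-1}$, and fix an independent seed for each round.

> **Algorithm 2** Query($x$)
>
> 1. Set $g_0(x)=0$.
> 2. For $t=0,\dots,N-1$:
>    - Choose $m-1$ helpers from $S_t$. The value of a helper $(x',y')$ is $\ell'(y'-g_t(x'))$.
>    - Let $\phi_t(x)$ be the output of Score on $x$ and these helpers.
>    - Set $g_{t+1}(x)=(1-\alpha_t)g_t(x)+\alpha_t\phi_t(x)$, where $\alpha_t=2/(t+2)$.
> 3. **Output** $\tilde f(x)$, the value $g_N(x)$ clipped to $[-1,1]$.

The value of a helper depends on $g_t(x')$, which may itself need labels. We consider two rules for choosing helpers.

The *fixed rule* uses blocks of size $m-1$, takes the whole block, and computes $g_t(x')$ recursively when it is needed.

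The *trace rule* uses blocks of size $M=\lceil qm^{qN}/\delta^2\rceil$. The *trace* of $x$ at round $t$ lists, round by round, the pool examples whose labels were requested for $x$ in earlier rounds. Points of $X$ with equal traces form a *cell*. The helpers are the first $m-1$ examples of $S_t$ in the cell of $x$. If there are fewer than $m-1$, the round *fails*: we request nothing and set $\phi_t(x)=0$.

**Theorem 1.** *Let $q\ge1$, $m\ge2$ and $\epsilon\in(0,1)$.*

*(a) With the trace rule, Algorithm 2 has excess error $R_q(H,m)+\epsilon$. It uses $O(q^3/\epsilon^3)$ labels and a pool of size $m^{O(q^3/\epsilon^3)}$.*

*(b) With the fixed rule it has the same excess error. It uses $q^{O(q^2/\epsilon^3)}$ labels and a pool of size $O(q^2m/\epsilon^3)$.*

*(c) Conversely, if some local learner has excess error $\gamma$ with $q$ labels and a pool of size $m$, then $R_{q+1}(H,\lceil m/\epsilon\rceil)\le\gamma+\epsilon$.*

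**Proof.** We prove (a) and (b) together, and then (c).

**Label Query Complexity.** Score requests at most $q-1$ values. Under the fixed rule, let $Q_t$ be the largest number of labels needed to evaluate $g_t$ at a point. Then $Q_0=0$ and $Q_{t+1}\le Q_t+(q-1)(Q_t+1)$, so $Q_N<q^N$.

Under the trace rule, suppose that rounds $0,\dots,t-1$ have been run for $x$. Given any $x'$, simulate those rounds for $x'$, and stop as soon as its requests depart from the trace of $x$. This uses only labels that we already have. It decides whether $x'$ lies in the cell of $x$, and if so it computes $g_t(x')$.

By induction on $t$, finding the helpers therefore costs no labels, and each requested value costs only the label of that helper. The total is at most $qN$. The pool sizes under the two rules are $N(m-1)$ and $NM$.

**Quality of the Scores.** Let $(x,y)\sim\mathcal D$ be an independent test example, and write $s_t=\ell'(y-g_t(x))$. Fix $h\in H$. We claim that under both rules
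$$\mathbb E[s_t\phi_t(x)]\ge\mathbb E[s_th(x)]-R-2\delta,\qquad \mathbb E\,\phi_t(x)^2\le q^2/\delta.\tag{3}$$
Condition on the blocks and seeds of the earlier rounds, including all their labels. This fixes the function $g_t$ and the partition into cells. Under the fixed rule, the helpers and the test example are then i.i.d., and (3) follows from Lemma 6.

For the trace rule we count cells. All points of one cell have the same helpers. In one round each of them requests a sequence of at most $q-1$ helpers, and there are at most $m^{q-1}$ such sequences. Hence the number $K$ of cells at round $t$ is at most $m^{(q-1)t}$, and $Km\le m^{qN}$.

Among the $M+1$ examples consisting of $S_t$ and the test example, at most $K(m-1)$ lie in cells that contain fewer than $m$ of them. These examples are exchangeable. So the round fails for the test point with probability at most $Km/M\le\delta^2/q$.

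Now extend $S_t$ to an infinite i.i.d. sequence, and let $\phi^\infty_t$ be the resulting score, which almost surely does not fail. Given that $x$ lies in a cell $C$, the helpers and the test example are i.i.d. from $\mathcal D$ conditioned on $C$. Apply Lemma 6 to this conditional distribution and average over $C$. This proves (3) for $\phi_t^\infty$, with $\delta$ in place of $2\delta$.

The actual score equals $\phi^\infty_t$ unless the round fails, in which case it is $0$. Since $|\phi^\infty_t|\le q/\delta$, this lowers the correlation by at most $\delta$ and does not increase the second moment. Thus (3) holds.

**Error Guarantees for $\tilde f$.** Let $L(g)=\mathbb E\,\ell(y-g(x))$, where the expectation includes the randomness of $g$, and put
$$\Delta_t=L(g_t)-L(h)-R-2\delta.$$
Convexity of $\ell$ gives $\mathbb E[s_t(h-g_t)]\ge L(g_t)-L(h)$. Together with (3), this yields $\mathbb E[s_t(\phi_t-g_t)]\ge\Delta_t$.

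Each $g_t$ is zero or a convex combination of scores, so $\mathbb Eg_t^2\le q^2/\delta$ and $\mathbb E(\phi_t-g_t)^2\le4q^2/\delta$. Since $\ell'$ is $(1/\delta)$-Lipschitz,
$$L(g_{t+1})\le L(g_t)-\alpha_t\,\mathbb E[s_t(\phi_t-g_t)]+\frac{\alpha_t^2}{2\delta}\,\mathbb E(\phi_t-g_t)^2.$$
Therefore $\Delta_{t+1}\le(1-\alpha_t)\Delta_t+\alpha_t^2B$, where $B=2q^2/\delta^2$.

As $\alpha_0=1$, we have $\Delta_1\le B$. If $\Delta_t\le4B/(t+2)$, then
$$\Delta_{t+1}\le\frac{4B(t+1)}{(t+2)^2}\le\frac{4B}{t+3}.$$
So $\Delta_N\le4B/(N+2)\le\delta$. Clipping does not increase the error, and hence
$$\mathbb E\,\mathrm{err}(\tilde f)\le L(g_N)+\delta/2\le\mathrm{err}(h)+R+4\delta.$$
Taking the infimum over $h$ proves (a) and (b).

**The Converse.** Let $n=\lceil m/\epsilon\rceil$ and fix $z\in X^n$. For $\sigma\in\{\pm1\}^n$, let $\mathcal D_{z,\sigma}$ be the distribution of $(z_i,\sigma_i)$ for a uniform index $i$. Under this distribution, $\mathrm{opt}=1-V_z(\sigma)$.

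We can simulate a pool from $\mathcal D_{z,\sigma}$ by drawing independent indices and reading one sign of $\sigma$ for each requested label. Run the learner on such a pool, draw one more uniform index $I$, and define $P(\sigma)=\mathbb E[\sigma_I\tilde f(z_I)]$. This is a $(q+1)$-test, and
$$P(\sigma)=1-\mathbb E\,\mathrm{err}(\tilde f)\ge V_z(\sigma)-\gamma.$$
If $\sigma$ is uniform and $I$ is not among the $m$ pool indices, then $\sigma_I$ is independent of the prediction. Hence $\mathbb E_UP\le m/n\le\epsilon$, and (1) gives (c). ∎

### 4.3 Guarantees from Error Estimation

An estimator may use far more unlabeled data than we have. We can nevertheless run it on an empirical distribution, from which samples are free.

**Theorem 2.** *Suppose that $H$ has an estimator with $q\ge1$ labels and accuracy $\epsilon\in(0,1)$, using a pool of any size. Let $m\ge2$ satisfy $\mathrm{Rad}(H,m)\le\epsilon$. Then $H$ has local learners with excess error $4\epsilon$ that use*

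*(a) $O(q^3/\epsilon^3)$ labels and a pool of size $m^{O(q^3/\epsilon^3)}$;*

*(b) $q^{O(q^2/\epsilon^3)}$ labels and a pool of size $O(q^2m/\epsilon^3)$.*

*For a binary class of VC dimension $d\ge1$, one can take $m=O(d/\epsilon^2)$.*

**Proof.** Fix $z\in X^m$, and run the estimator on a simulated pool from $\mathcal D_{z,\sigma}$. Then $P(\sigma)=1-\mathbb E\hat e$ is a $q$-test with $|P(\sigma)-V_z(\sigma)|\le\epsilon$ for every $\sigma$. In particular $\mathbb E_UP\le\mathbb E_UV_z+\epsilon$. By (1), for every $m$,
$$R_q(H,m)\le\mathrm{Rad}(H,m)+2\epsilon.\tag{4}$$
Now apply Theorem 1. ∎

### 4.4 A Constant Number of Labels

The *dual VC dimension* $d^*$ of $H\subseteq\{\pm1\}^X$ is the largest $k$ for which some $h_1,\dots,h_k\in H$ take all $2^k$ sign patterns as $x$ ranges over $X$. Assouad (1983) showed that $\lfloor\log_2d\rfloor\le d^*<2^{d+1}$. The next theorem, proved in Appendix A, places the locally learnable classes at the bottom of this range.

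**Theorem 3.** *Let $H\subseteq\{\pm1\}^X$ satisfy $1\le d^*<\infty$.*

*(a) For $\epsilon\in(0,1/4]$, there is a local learner with excess error $6\epsilon$ that uses $\lceil1/\epsilon^2\rceil$ labels and a pool of size $(1/\epsilon)^{O(d^*)}$.*

*(b) If $R_q(H,m)\le1/2$, then $d^*\le32\cdot4^q\ln(2m^q)$.*

*Consequently, for a family of binary classes with finite VC dimensions $d\ge2$, the following are equivalent.*

1. *Excess error $1/4$ is achievable with $O(1)$ labels and a pool of size $\mathrm{poly}(d)$.*
2. *For every $\epsilon\in(0,1/4]$, excess error $\epsilon$ is achievable with $O(1/\epsilon^2)$ labels and a pool of size $d^{O(\log(1/\epsilon))}$.*
3. *$d^*=O(\log d)$.*

*All three hold if $\mathrm{opt}$ can be estimated to accuracy $1/5$ with $O(1)$ labels.*

For an example, consider signs of ReLU networks with $W$ units and with bounded depth and input dimension. Counting linear regions layer by layer shows that $k$ such networks take $(kW)^{O(1)}$ joint sign patterns. Hence $d^*=O(\log W)$, and $O(1/\epsilon^2)$ labels per prediction suffice at every width.

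In contrast, halfspaces over $\{\pm1\}^n$ contain the $n$ coordinate functions, so $d^*\ge n$ while $d=n+1$. No polynomial pool allows them to be learned locally with a constant number of labels.

## 5 Proper Prediction

It is natural to ask whether the predictor of Theorem 2 can be taken from $H$. The answer is no, even if the predictor only has to be close to a good member of $H$.

**Theorem 4.** *There is a constant $\epsilon_0>0$ with the following property. For all large $k$ there is a binary class $H$ of VC dimension $2^{\Theta(k)}$ such that:*

*(a) $H$ has an estimator with accuracy $1/k$ that uses $\mathrm{poly}(k)$ labels and a pool of size $2^{O(k)}$.*

*(b) Whatever its pool size, a local learner needs $2^k/\mathrm{poly}(k)$ labels if, for every $\mathcal D$,*
$$\mathbb E\,\min_{h\in H}\Big(\mathrm{err}(h)-\mathrm{opt}+\mathbb E_x|\tilde f(x)-h(x)|\Big)\le\epsilon_0.$$

A proper learner with excess error $\epsilon_0$ satisfies the condition in (b). In the construction, one part of the domain encodes a string. On the rest, a hypothesis must write down solutions to search problems about that string. Solutions are plentiful and easy to check, which is all that an estimator needs. A proper learner has to find them. The proof is in Appendix B.

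The situation is different for kernel methods. Let $\mathcal K$ be a positive semidefinite kernel on $X$ with $\mathcal K(x,x)\le1$, and let $\lambda\in(0,1]$. Let $h_{\mathcal D}$ minimize
$$J_{\mathcal D}(h)=\mathbb E(y-h(x))^2+\lambda\|h\|^2$$
over the reproducing kernel Hilbert space of $\mathcal K$. Here we allow real-valued predictions.

**Theorem 5.** *Suppose that $J_{\mathcal D}(h_{\mathcal D})$ can be estimated for every $\mathcal D$ with $q\ge1$ labels and accuracy $\epsilon\in(0,1/2]$. Let $n=\lceil(\lambda\epsilon)^{-2}\rceil$. Then a local algorithm with a pool of size $n-1$ and $O(q^2\min\{q,\log n\}/\epsilon^2)$ nonadaptive label requests achieves, for every $\mathcal D$,*
$$\mathbb E|\tilde f(x)-h_{\mathcal D}(x)|=O(\epsilon\log(1/\epsilon)).$$

In the other direction, the first-order condition gives $J_{\mathcal D}(h_{\mathcal D})=\mathbb E[y(y-h_{\mathcal D}(x))]$. Local predictions at $O(1/\epsilon^2)$ random examples therefore estimate the optimal value. So the two tasks are polynomially equivalent for every kernel, up to a logarithmic loss in accuracy.

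The proof, in Appendix C, uses the second derivatives of the estimator to show that the matrix taking labels to predictions is close to one with small rows in $\ell_1$. The rows of that matrix can be sampled.

## 6 Conclusion

For every hypothesis class, estimating the best error under all distributions is as hard as predicting locally, up to a polynomial in the number of labels. The measure $R_q$ characterizes local learning, and the dual VC dimension characterizes the case of constantly many labels and a polynomial pool.

We do not know whether the two parts of Theorem 2 can be combined, to give $\mathrm{poly}(q/\epsilon)$ labels from a pool of size $\mathrm{poly}(m,q,1/\epsilon)$. We also do not know whether the exponent $3$ is necessary. Finally, the class of Theorem 4 is not convex, and it is open whether proper prediction is possible for all convex classes whose error can be estimated.

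## Appendix A: General Hypothesis Classes

We first prove the guarantee for Algorithm 1 that was used in Theorem 1.

**Lemma 6.** *Let the helpers with their values, $(x_1,s_1),\dots,(x_{m-1},s_{m-1})$, and the pair $(x,s)$ be i.i.d. from any distribution on $X\times[-1,1]$. Then Score requests at most $q-1$ values and does not use $s$. Its output $\phi$ satisfies, for every $h\in H$,*
$$|\phi|\le q/\delta,\qquad\mathbb E\phi^2\le q^2/\delta,\qquad\mathbb E[s\phi]\ge\mathbb E[sh(x)]-R-\delta.$$

**Proof.** A path below $v$ reads at most $q-1$ coordinates, none of which is $I$. This gives the first statement.

Let $w\in[-1,1]^m$ list the values in the same order as $z$, so that $w_I=s$. The pair $(z,w)$ is an i.i.d. sample and is independent of $I$. Condition on $(z,w)$.

The number $a_i$ is the probability that the random tree reads coordinate $i$ on a uniform input. Hence $\sum_ia_i\le q$, and at most $\delta m$ coordinates are heavy. For the other coordinates $ma_i\le q/\delta$. So $|\phi|\le q/\delta$, and
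$$\mathbb E\phi^2=\frac1m\sum_{i\text{ not heavy}}(ma_i)^2\le\frac q\delta\sum_ia_i\le\frac{q^2}\delta.$$

Let $w'$ be $w$ with the heavy coordinates set to $0$. For a node $v$ of a tree $T$, let $F(v)$ be the expected value of the leaf reached from $v$ when the answers are independent signs with means $w'$. If $v$ reads coordinate $i(v)$ and has children $v^+$ and $v^-$, put $G(v)=\frac12(F(v^+)-F(v^-))$. Then
$$F(v)-\tfrac12\big(F(v^+)+F(v^-)\big)=w'_{i(v)}G(v).$$
Multiply by $2^{-|v|}$ and sum over the internal nodes. The left side telescopes to $T(w')-\mathbb E_UT$. Averaging over the trees gives
$$P_z(w')-\mathbb E_UP_z=\sum_{T,v}p_T2^{-|v|}\,w'_{i(v)}G(v).$$

If $I=i$ is not heavy, the expected output of Score is $m\sum p_T2^{-|v|}G(v)$, summed over the pairs $(T,v)$ that read $i$. If $i$ is heavy, both the output and $w'_i$ are zero. So the right side above equals $\mathbb E[s\phi\mid z,w]$.

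Now average (2) over independent signs with means $w'$, and use the convexity of $V_z$. We obtain
$$\mathbb E[s\phi\mid z,w]\ge V_z(w')-R\ge\frac1m\sum_iw_ih(z_i)-\delta-R.$$
Taking expectations completes the proof. ∎

For Theorem 3 we use the following result.

**Fact 7** (Hu et al., 2026). *Let $H$ have dual VC dimension $1\le d^*<\infty$, and let $\epsilon\in(0,1/4]$. For every distribution $\mu$ on $X$ there is a partition of $X$ into at most $K=(1/\epsilon)^{O(d^*)}$ cells such that each $h\in H$ differs, with $\mu$-probability at most $\epsilon$, from a binary function that is constant on every cell.*

**Proof of Theorem 3.** (a) Let $k=\lceil1/\epsilon^2\rceil$ and $n=\lceil kK/\epsilon\rceil$, and use a pool of size $n-1$. Apply Fact 7 to the empirical distribution of the pool together with the test point, choosing the partition as a function of this distribution alone. Draw $k$ of the $n$ examples uniformly, with replacement, from the cell of the test point. If the test example itself is drawn, output $1$. Otherwise output the sign of the average $\hat p$ of the $k$ labels.

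Condition on the multiset of the $n$ labeled examples. The test example is then uniform among them. It is drawn with probability at most
$$\sum_C\frac{|C|}n\cdot\frac k{|C|}\le\frac{kK}n\le\epsilon,$$
where $|C|$ counts the examples in a nonempty cell $C$. So, at a cost of $2\epsilon$, we may analyze the rule that always outputs $\mathrm{sign}(\hat p)$.

Let $p_C$ be the average label in $C$. Since $p_C\,\mathrm{sign}(\hat p)\ge|p_C|-2|\hat p-p_C|$, the correlation of this rule with the test label is at least
$$\sum_C\frac{|C|}n|p_C|-\frac2{\sqrt k}\ \ge\ \frac1n\sum_iy_ih(x_i)-4\epsilon$$
for every $h\in H$. Here we used that the sum on the left is the largest correlation of a binary function that is constant on cells. Taking expectations gives excess error $6\epsilon$.

(b) Suppose that $h_1,\dots,h_k$ take all sign patterns, with $k>32\cdot4^q\ln(2m^q)$. Choose $z_1,\dots,z_m$ whose patterns are independent and uniform. For a nonempty $S\subseteq[m]$, the quantity $\frac1k\sum_j\prod_{i\in S}h_j(z_i)$ is an average of $k$ independent uniform signs. There are at most $m^q$ nonempty sets of size at most $q$. By Hoeffding's inequality and a union bound, some choice of $z$ makes all their averages at most $\beta=2^{-q-2}$ in absolute value.

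Let $\pi$ be the distribution of $(h_j(z_1),\dots,h_j(z_m))$ for a uniform $j$. Then $\mathbb E_\pi V_z=1$. Expanding the indicator of a leaf of a depth-$q$ tree into products of signs shows that its probabilities under $\pi$ and $U$ differ by at most $\beta$. Every $q$-test therefore has advantage at most $2^q\beta=1/4$. Hence $R_q(H,m)\ge3/4$, a contradiction.

For the equivalence, (a) shows that 3 implies 2, and 2 clearly implies 1. If 1 holds with $q$ labels and a pool of size $m$, then Theorem 1(c) gives $R_{q+1}(H,4m)\le1/2$, and (b) gives 3. Given an estimator with accuracy $1/5$, choose $m=O(d)$ with $\mathrm{Rad}(H,m)\le1/10$, and use (4) and (b). ∎

## Appendix B: The Separation

We use a standard code: a Reed–Muller code over a field of characteristic two and polylogarithmic size, concatenated with the Hadamard code. See Gemmell and Sudan (1992) for correction and Friedl and Sudan (1995) for testing.

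**Fact 8.** *There is a constant $\theta\in(0,1/256]$ such that, for every $n$, some systematic $\mathbb F_2$-linear code encodes $n$ bits into $\mathrm{poly}(n)$ bits, has relative distance greater than $6\theta$, and admits the following algorithms with $\mathrm{polylog}(n)$ queries and success probability $2/3$. A corrector recovers any bit of a codeword from any word within relative distance $3\theta$ of it. A tester accepts codewords and rejects words that are $\theta$-far from the code.*

**Proof of Theorem 4.**

**Construction.** Let $L=4^k$ and $\eta=k^{-2}$. A *message* is a vector $u\in(\mathbb F_2^k)^L$. Fact 8 gives an encoding $\mathrm{Enc}(u)\in\{\pm1\}^A$ on a set $A$ of size $2^{O(k)}$. Let $r=\lfloor\theta|A|\rfloor$. The *ball* of $u$ consists of the words within Hamming distance $r$ of $\mathrm{Enc}(u)$.

Let $Z$ be a family of vectors $\zeta\in(\mathbb F_2^k)^L$ whose coordinates are uniform and pairwise independent when $\zeta$ is drawn uniformly from $Z$. We may take $|Z|=2^{\Theta(k)}$ to be even. An index $i$ is a *match* for $(u,\zeta)$ if $u_i=\zeta_i$. For every $u$, the number of matches has mean $2^k$ and variance at most $2^k$. By Chebyshev's inequality, all but a $4\cdot2^{-k}$ fraction of $Z$ have at least $2^{k-1}$ matches. Call these $\zeta$ *good* for $u$.

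By a random choice, fix $\chi_1,\dots,\chi_L\in\{\pm1\}^l$ with $|\langle\chi_i,\chi_j\rangle|\le\eta^2l/2$ for $i\ne j$, where $l=\mathrm{poly}(k)$ is a multiple of $8$.

The domain is $X=A\sqcup(Z\times[l])$. A binary function on $X$ consists of a word $a\in\{\pm1\}^A$ and blocks $b_\zeta\in\{\pm1\}^l$. The block $b_\zeta$ is *valid* for $u$ if it is within distance $l/8$ of $\chi_i$ for some match $i$ of $(u,\zeta)$. The class $H$ consists of the functions that obey the following rule:

> If $a$ lies in the ball of some $u$, then at least half of the blocks are valid for $u$.

Some words $a$ lie in no ball, so $H$ shatters $Z\times[l]$. Its VC dimension is therefore $2^{\Theta(k)}$.

**Lower Bound.** Set $\epsilon_0=\theta/2$. Let $\mathcal D_u$ be the equal mixture of a uniform point of $A$ labeled by $\mathrm{Enc}(u)$ and a uniform point of $Z\times[l]$ labeled by an independent uniform sign. Then $\mathrm{opt}=1/2$, and the excess error of $h\in H$ is the relative distance of its word $a$ from $\mathrm{Enc}(u)$.

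By Markov's inequality, with probability at least $1/2$ there is an $h\in H$ with excess error at most $\theta$ and $\mathbb E_x|\tilde f(x)-h(x)|\le\theta$. Its word lies in the ball of $u$, so half of its blocks are valid. Also $\mathrm{sign}(\tilde f)$ differs from $h$ on at most a $2\theta$ fraction of $Z\times[l]$. Hence it differs in more than $l/16$ places on at most a $32\theta\le1/8$ fraction of the blocks.

On at least $3/8$ of the blocks, $\mathrm{sign}(\tilde f)$ is thus within $3l/16$ of $\chi_i$ for a match $i$. The words $\chi_i$ are more than $3l/8$ apart, so this determines $i$. Evaluating $\tilde f$ on a random block therefore finds a match with probability at least $3/16$.

Let $u$ be uniform, and suppose that the learner uses $q$ labels per prediction. The unlabeled pool and the labels outside $A$ are independent of $u$, and each label in $A$ is a linear form in $u$. Fix $\zeta$ and all other randomness so as to preserve the success probability. Add $k$ queries at the end to read $u_i$ for the index found. We obtain a deterministic algorithm that asks at most $Q=lq+k$ linear forms and finds a match with probability at least $3/16$.

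At the end of a run, call $i$ *touched* if the span of the queried forms contains a nonzero form that depends only on $u_i$. Such forms for distinct indices are linearly independent, so the set $W$ of touched indices has size at most $Q$. Let $Y_i$ be the probability that $i$ is a match, given the answers. If $i$ is untouched, then $u_i$ is conditionally uniform and $Y_i=2^{-k}$. Since $\mathbb E\sum_iY_i=L2^{-k}$,
$$\mathbb E\sum_{i\in W}Y_i=2^{-k}\,\mathbb E|W|\le Q2^{-k}.$$
On success, the index found is touched and has $Y_i=1$. Hence $Q\ge\frac3{16}2^k$, which proves (b).

**The Estimator.** We reach expected error $O(\eta)$ with $\mathrm{poly}(k)$ labels, in four steps. Each sampling estimate below is made to fail with probability $O(\eta)$.

*Step 1: reduction to a weighted distance.* Take a pool of size $|X|/\eta^2$, and let $\hat\mu$ be its empirical marginal. Let $\bar y(x)$ be the average label of the first $\eta^{-2}$ occurrences of $x$, or of all occurrences if there are fewer, and $0$ if there are none. Put $w(x)=\hat\mu(x)\bar y(x)$. Each value of $w$ costs at most $\eta^{-2}$ labels.

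Let $\mu$ be the true marginal and $w^*(x)=\mu(x)\mathbb E[y\mid x]$. Then $\mathbb E\|w-w^*\|_1\le3\eta$. Indeed, by Cauchy–Schwarz, the error in $\hat\mu$ and the points with fewer than $\eta^{-2}$ occurrences contribute at most $\eta$ each. The noise in $\bar y$ at the remaining points contributes at most $\eta$.

Write $f=\mathrm{sign}(w)=(a,b)$ and $c_x=|w(x)|$, so that $\sum_xc_x\le1$. We have $\mathrm{opt}=1-\max_h\langle w^*,h\rangle$ and
$$\max_{h\in H}\langle w,h\rangle=\sum_xc_x-2\,\mathrm{dist}(f,H),\qquad\text{where }\ \mathrm{dist}(f,H)=\min_{h\in H}\sum_{x:\,h(x)\ne f(x)}c_x.$$
We estimate $\sum_xc_x$ by sampling from $\hat\mu$. It remains to estimate $\mathrm{dist}(f,H)$.

*Step 2: access to the message.* Amplify the corrector to error $\eta/|A|$ per position and fix its randomness. This gives query access to a word $a'$. Run the tester on $a'$, and estimate the relative distance between $a$ and $a'$ to within $\theta/2$. If the tester rejects or the estimate exceeds $3\theta/2$, report $\mathrm{dist}(f,H)=0$.

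Except with probability $O(\eta)$, the following hold. If $a$ lies in a ball, we do not make this report. If $a$ is more than $3\theta$ from the code, we do make it. If $a$ is within $3\theta$ of $\mathrm{Enc}(u)$, then $a'=\mathrm{Enc}(u)$.

So either the report is correct, or we continue with query access to $\mathrm{Enc}(u)$, and hence to $u$, where $a$ lies in no ball other than possibly that of $u$.

*Step 3: two ways of entering $H$.* Let $\alpha$ be the least cost of moving $a$ outside the ball of $u$. Let $\beta$ be the least cost of making half of the blocks valid for $u$. Every member of $H$ requires one of these, and each suffices, since a word at distance $r+1$ from $\mathrm{Enc}(u)$ lies in no ball. Thus $\mathrm{dist}(f,H)=\min\{\alpha,\beta\}$.

Here $\alpha$ is the sum of the $r+1$ smallest of the numbers $c_x\mathbf 1[a_x=\mathrm{Enc}(u)_x]$, for $x\in A$. Similarly, $\beta$ is the sum of the $|Z|/2$ smallest of the numbers $\kappa_\zeta$, where $\kappa_\zeta\in[0,\infty]$ is the least cost of making $b_\zeta$ valid. For good $\zeta$ we have $\kappa_\zeta\le C_\zeta$, the total cost of the block.

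In both cases we need the sum of the $t\le n/2$ smallest among $n$ nonnegative numbers $v_j$, at least half of which are at most $4/n$ by Markov's inequality. This sum equals
$$\max_{0\le\tau\le4/n}\Big(t\tau-\sum_j(\tau-v_j)_+\Big).$$
The expression is $n$-Lipschitz in $\tau$, and each term of the sum lies in $[0,4/n]$. A grid of $O(1/\eta)$ values of $\tau$ and $\mathrm{poly}(1/\eta)$ uniformly sampled indices therefore estimate it to within $O(\eta)$. This handles $\alpha$.

For $\beta$ it is enough to compute $\kappa_\zeta$ to within $O(\eta)C_\zeta$ for good $\zeta$, and to return any nonnegative number for the others. These errors change the expression by at most $O(\eta)+16\cdot2^{-k}=O(\eta)$.

*Step 4: the cost of one block.* Read $w$ on the whole block $b=b_\zeta$, and write $C=C_\zeta$. We may assume that $C>0$. To come within $l/8$ of $\chi_i$, one leaves the $l/8$ most expensive disagreements and repairs the rest. The cost of this is
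$$\kappa(i)=\max_{0\le\tau\le8C/l}\Big(\sum_{x:\,b_x\ne\chi_i(x)}\min\{c_x,\tau\}-\frac{\tau l}8\Big).$$
The inner sum equals $\frac12\sum_x\min\{c_x,\tau\}-\frac12\langle v_\tau,\chi_i\rangle$, where $v_\tau(x)=b_x\min\{c_x,\tau\}$ and $\|v_\tau\|_2\le8C/\sqrt l$. Let $\bar\kappa$ be the same maximum with the inner product omitted.

Fix $\tau$, and suppose that $s\ge1$ indices have $|\langle v_\tau,\chi_i\rangle|>8\eta C$. Summing these $\chi_i$ with suitable signs and applying Cauchy–Schwarz gives $\eta s<\sqrt{s+s^2\eta^2/2}$. Hence $s<2/\eta^2$.

Both maximized expressions are $l$-Lipschitz in $\tau$. Using a grid of spacing $\eta C/l$, we conclude that all but $K=O(\eta^{-3})$ indices are *typical*, meaning that $|\kappa(i)-\bar\kappa|\le5\eta C$.

Sort the indices by $\kappa(i)$, which needs no further labels. Check whether each of the cheapest $K+1$ is a match, by reading $u_i$. If one is, the cheapest such index gives $\kappa_\zeta$ exactly.

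Otherwise return the cost of the last index checked. This is at most $\kappa_\zeta$. It is at least $\bar\kappa-5\eta C$, because one of the checked indices is typical. A good $\zeta$ has $2^{k-1}>K$ matches, so one of them is typical, and $\kappa_\zeta\le\bar\kappa+5\eta C$. The returned value is thus within $10\eta C$ of $\kappa_\zeta$.

After clipping the final estimate to $[0,2]$, its expected error is $O(\eta)\le1/k$ for large $k$. This proves (a). ∎

## Appendix C: Kernel Ridge Regression

We need the following bound on the Fourier coefficients of decision trees.

**Fact 9** (Sherstov, Storozhenko and Wu, 2021). *A decision tree $T:\{\pm1\}^n\to\{\pm1\}$ of depth at most $q$ satisfies $\sum_{i<j}|\hat T(\{i,j\})|=O(q\sqrt{1+\log n})$.*

Such a tree mentions fewer than $2^q$ variables, so $\log n$ may be replaced by $\min\{q,\log n\}$. The next lemma combines this bound with Gaussian inputs and random restrictions, a technique of Raz and Tal (2019) and Chattopadhyay et al. (2019).

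**Lemma 10.** *Let $n\ge2$ and $\epsilon\in(0,1/2]$. Let $M$ be an $n\times n$ matrix with $0\preceq M\preceq I$, and let $B$ be $M$ with its diagonal set to zero. Suppose that a $q$-test $P$ satisfies $|P(\sigma)-\sigma^\top M\sigma/n|\le\epsilon$ for all $\sigma\in\{\pm1\}^n$. Then there is a matrix $A$ with zero diagonal such that*
$$\frac1n\sum_{i,j}|A_{ij}|\le\Lambda=O\big(q\sqrt{\min\{q,\log n\}}\big)$$
*and $\frac1n\|(B-A)w\|_1=O(\epsilon\log(1/\epsilon))$ for all $w\in[-1,1]^n$.*

**Proof.** Averaging the hypothesis over independent signs with means $w$ gives
$$\Big|P(w)-\frac{\mathrm{tr}\,M+w^\top Bw}n\Big|\le\epsilon\quad\text{for all }w\in[-1,1]^n.\tag{5}$$

*Second derivatives.* Let $w\in[-\frac12,\frac12]^n$. Independently leave each coordinate free with probability $1/2$, and otherwise fix it to a sign with mean $2w_i$. The expectation of the restricted polynomial, evaluated at $v$, is $P(w+v/2)$. Its coefficient of $v_iv_j$ is $\frac14\partial_i\partial_jP(w)$. Restrictions do not increase depth, so Fact 9 gives
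$$\sum_{i\ne j}|\partial_i\partial_jP(w)|\le2\Lambda\tag{6}$$
for a suitable $\Lambda$ of the stated order.

*Duality.* Consider the game in which one player chooses a symmetric $A$ with zero diagonal and $\sum|A_{ij}|\le n\Lambda$, the other chooses $u,w\in\{\pm1\}^n$, and the payoff is $u^\top(B-A)w/n$. By the minimax theorem, it suffices to prove that
$$\frac1n\langle B,C\rangle\le\Lambda\max_{i\ne j}|C_{ij}|+O(\epsilon\log(1/\epsilon))\tag{7}$$
whenever $C=\frac12\mathbb E[uw^\top+wu^\top]$ for some distribution on $(u,w)$.

Take the positive semidefinite matrices $\frac14\mathbb E(u+w)(u+w)^\top$ and $\frac14\mathbb E(u-w)(u-w)^\top$, and raise their diagonal entries to $1$. Call the results $\Sigma^1$ and $\Sigma^0$. Their difference equals $C$ off the diagonal and is zero on it.

*Interpolation.* Fix a smooth $\psi:\mathbb R\to[-\frac12,\frac12]$ such that $\psi(t)=t$ for $|t|\le\frac14$, $0\le\psi'\le1$, and $\psi'$ has bounded support. Let $g^t\sim N(0,\rho^2((1-t)\Sigma^0+t\Sigma^1))$, where $\rho^2=c/\log(1/\epsilon)$. For a small absolute constant $c$, we have $\rho\le1/2$ and $\mathbb E(\psi(g^t_i)-g^t_i)^2\le\epsilon^2$.

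Let $F(g)=P(\psi(g))$, with $\psi$ applied to each coordinate. Since $\|B\|\le1$, Cauchy–Schwarz shows that replacing $g^t$ by $\psi(g^t)$ changes the expectation of $g^\top Bg/n$ by at most $2\rho\epsilon\le\epsilon$. Applying (5) at $t=0$ and $t=1$ gives
$$\frac{\rho^2}n\langle B,C\rangle\le\mathbb EF(g^1)-\mathbb EF(g^0)+4\epsilon.$$
The Gaussian interpolation formula and (6) give
$$\mathbb EF(g^1)-\mathbb EF(g^0)=\frac{\rho^2}2\int_0^1\sum_{i\ne j}C_{ij}\,\mathbb E\big[\psi'(g^t_i)\psi'(g^t_j)\,(\partial_i\partial_jP)(\psi(g^t))\big]\,dt\le\rho^2\Lambda\max_{i\ne j}|C_{ij}|.$$
Dividing by $\rho^2$ proves (7). ∎

**Proof of Theorem 5.** For $z\in X^n$, let $K$ be the Gram matrix and $M=K(K+\lambda nI)^{-1}$. Given labels $w$, the minimizer $\hat h$ of the empirical objective takes the values $Mw$ on $z$, and the optimal value is $(w^\top w-w^\top Mw)/n$. We have $0\preceq M\preceq I$. Also $M\preceq K/(\lambda n)$, so $M_{ii}\le\epsilon$.

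Running the estimator on $\mathcal D_{z,\sigma}$, as in Theorem 2, gives a $q$-test within $\epsilon$ of $\sigma^\top M\sigma/n$. Let $A=A(z)$ be the matrix from Lemma 10.

Given a test point, insert it into the pool at a uniform position $I$ to form $z$. Let $w$ be the corresponding labels, of which $w_I$ is unavailable. Draw $s=\lceil\Lambda^2/\epsilon^2\rceil$ indices $j$ independently, with probability proportional to $|A_{Ij}|$. Output the average of $\|A_I\|_1\,\mathrm{sign}(A_{Ij})\,w_j$, where $A_I$ is row $I$ of $A$, or output $0$ if this row is zero. The diagonal of $A$ is zero, so $w_I$ is never requested.

The index $I$ is independent of $(z,w)$. We bound the expected error in three parts.

1. The output differs from $(Aw)_I$ by at most $\mathbb E\|A_I\|_1/\sqrt s\le\epsilon$.
2. By Lemma 10 and the bound on $M_{II}$, the value $(Aw)_I$ differs from $(Mw)_I=\hat h(x)$ by $O(\epsilon\log(1/\epsilon))$.
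3. The empirical objective is $2\lambda$-strongly convex. Its gradient at $h_{\mathcal D}$ is an average of $n$ independent centered vectors, each of variance at most $4\,\mathbb E(y-h_{\mathcal D}(x))^2\le4$. Hence $\mathbb E\|\hat h-h_{\mathcal D}\|\le1/(\lambda\sqrt n)\le\epsilon$. Since $\mathcal K(x,x)\le1$, this also bounds $\mathbb E|\hat h(x)-h_{\mathcal D}(x)|$.

Adding the three bounds proves the theorem. ∎
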